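# Heavy-Tailed Transient Dynamics of Alternating Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long alternating least squares (ALS) for rank-$r$ tensor approximation stays in transient swamps when the target is fixed and the start is random. The running time is the number of passes needed to bring the error within a sufficiently small fixed tolerance of its own limit, so it is finite for every start. For almost every complex tensor of order $d\ge3$, we prove that it exceeds $t$ with probability at least $c/t$, and therefore has infinite mean. This holds for every rank from 2 to the smallest dimension and, in large cubical formats, for ranks up to $1-o(1)$ times the generic rank. For real tensors and any rank from 3 to the smallest dimension, we construct for each $\gamma>0$ an open set of targets on which the probability is at least $ct^{-\gamma}$. The constants depend on the target. The proofs reduce ALS near a degenerate decomposition to block coordinate descent in a slightly tilted valley. The drift along this valley has a nonhyperbolic saddle, and we determine, up to constant factors, the tail of the time needed to pass it.

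**Keywords:** Alternating Least Squares, Tensor approximation, Swamp, Random initialization, Heavy tail

**AMS Subject Classification:** 37N30; 65K10; 15A69

## 1 Introduction

Consider approximating a tensor $T\in\mathcal V=\mathbb F^{n_1}\otimes\cdots\otimes\mathbb F^{n_d}$ by a sum of $r$ rank-one tensors, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $d\ge 3$, and all $n_i\ge2$. The unknowns are the factor matrices $A=(A_1,\dots,A_d)\in\mathcal P=\prod_i\mathbb F^{n_i\times r}$. With standard basis vectors numbered from zero, the error is

$$f(A)=\tfrac12\Big\|T-\sum_{l=0}^{r-1}A_1e_l\otimes\cdots\otimes A_de_l\Big\|^2 .$$

Alternating least squares (ALS) is the following iteration.

```
repeat:
    for i = 1, ..., d:
        replace A_i by the minimizer of f over A_i (of least norm, if not unique).
```

Following [14], one replacement is a **micro-step** and one round of $d$ replacements is a **pass**. Let $f_k$ be the error after $k$ passes and $f_\infty$ its limit. The **running time** at tolerance $\epsilon>0$ is

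$$\tau_\epsilon=\min\{k: f_k\le f_\infty+\epsilon\}.$$

This is always finite, and it does not penalize convergence to a poor local minimum. For fixed $\epsilon$, a very large value means that progress nearly stops and later resumes, which is called a **transient swamp**. By a **random start** we mean an initial $A$ whose density on $\mathcal P$ has a positive lower bound on each compact set. Independent Gaussian entries in $\mathbb F$ are an example.

Mitchell and Burdick [12] observed that swamps are accompanied by large, nearly canceling terms. Paatero [15] constructed such degenerate models and produced swamps from them numerically. Gong, Mohlenkamp and Young [7] and Mohlenkamp [13] analyzed model problems, and the latter traced transient swamps to saddle-like discontinuities from which narrow valleys emanate. Mohlenkamp, Young and Bárány [14] then computed the speed of block coordinate descent in an idealized straight valley. Their motivating question was why swamps are so common and so severe in tensor approximation.

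Convergence theorems for ALS treat other regimes. They give local convergence near nondegenerate minima [17], explicit local rates for orthogonal and incoherent targets [9], global convergence for $r=1$ [18], and asymptotic rates under additional hypotheses [6]. Over $\mathbb R$ a best approximation can fail to exist for an open set of targets [4]. Over $\mathbb C$ it exists for almost every target [16], so one might expect degeneracy to be harmless there. Infinite averages are known for the running time of the power method [10] and for the condition number of tensor decomposition [1], but those averages are over random problems, some of which are nearly ill-posed. We know of no earlier power-law lower bound for the running time of ALS on a fixed tensor.

We address three questions:

- Which targets have transient swamps?
- How likely is a random start to spend $t$ passes in one?
- How does the valley of [14] arise in the actual ALS iteration?

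In Section 2 we reduce ALS near a degenerate decomposition to a quadratic drift. We show that a saddle of this drift forces a power-law lower bound on the tail of $\tau_\epsilon$.

In Section 3 we treat complex tensors. Set

$$D=\prod_i n_i\qquad\text{and}\qquad N=1+\sum_i(n_i-1).$$

- Suppose $2\le r\le\max\{\min_i n_i,\ D/N-2N\}$. For almost every complex $T$ there is $c>0$ such that, for all sufficiently small $\epsilon$ and all $t\ge1$,
$$\mathbb P(\tau_\epsilon>t)\ge c/t,\qquad\text{and hence}\qquad \mathbb E\,\tau_\epsilon=\infty$$
(Theorem 3.1). The generic rank lies between $D/N$ and $D/N+N$ [2], so in large cubical formats this covers asymptotically all ranks below it.
- For $d=3$ and $2\le r\le\min_in_i$, the same conclusion holds for certain targets of rank exactly $r$ whose factors are arbitrarily close to orthogonal (Corollary 3.5).

In Section 4 we treat real tensors.

- Suppose $3\le r\le\min_i n_i$ and $\gamma>0$. There is a nonempty open set of real targets, containing a tensor of rank exactly $r$, each of which has $\mathbb P(\tau_\epsilon>t)\ge ct^{-\gamma}$ for some $c>0$ and all sufficiently small $\epsilon$ (Theorem 4.1).

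The complex exponent has a simple heuristic explanation. Two nearly colliding terms are described by a number $u\in\mathbb C$, the square of their separation. To leading order a pass acts by $u\mapsto u+\kappa|u|^2$. Thus $u$ moves along a straight line, and a line that misses the origin by $b$ takes about $\pi/(|\kappa|b)$ passes to traverse. Making $b$ small is one real condition, whatever the size of the tensor.

In Section 5 we discuss consequences and limitations.

## 2 ALS Dynamics Near a Degenerate Decomposition

We write $\langle\cdot,\cdot\rangle$ for the real part of the standard inner product. Analytic means real analytic, while dimensions are counted over $\mathbb F$. The notation $x\asymp y$ means that $x/y$ lies between two positive constants.

For a **core** $K\in(\mathbb F^r)^{\otimes d}$, let $A\cdot K=(A_1\otimes\cdots\otimes A_d)K$. For a tuple $\theta$ of $r\times r$ matrices, $\theta_iK$ denotes $\theta_i$ applied in mode $i$. We set $\theta K=\sum_i\theta_iK$ and $A\theta=(A_1\theta_1,\dots,A_d\theta_d)$.

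### 2.1 Unfoldings and Valley Points

ALS makes sense for any pair $(A,K)$: hold $K$ fixed and minimize $\frac12\|T-A\cdot K\|^2$ over one block at a time. Ordinary ALS uses the core $\Delta=\sum_l e_l^{\otimes d}$.

Call $(A,K)$ and $(AG,\tilde K)$ **equivalent** if $G\in GL_r^d$ and $G\cdot\tilde K=K$. Equivalent pairs represent the same tensor. A micro-step with a unique solution takes them to equivalent pairs, since $G$ only changes variables within each block. We use this freedom to replace diverging factors by bounded ones.

An **unfolding** is a polynomial family of cores $K(u)$, $u\in\mathbb F^m$, with the following properties. Here $K'$ is its derivative at $0$.

- **(U1)** For $u$ in a nonempty open cone $U$, we have $K(u)=G_u\cdot\Delta$, where $G_u\in GL_r^d$ can locally be chosen smoothly in $u$.
- **(U2)** The solutions $(\theta,u)$ of $\theta K(0)+K'u=0$ form a space $\mathfrak s\times\{0\}$ of dimension $r(d-1)+m$.

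Thus $\mathfrak s$ is the Lie algebra of the stabilizer of $K(0)$. It has $m$ more dimensions than the usual rescalings of columns. These extra directions will form the valley floor.

Consider the map $(G,u)\mapsto G\cdot K(u)$. For $u\in U$ its values have tensor rank at most $r$, so its derivative has rank at most $dr^2-r(d-1)$. Since minors are polynomials, this bound holds everywhere. By (U2) it is attained at $(I,0)$, so the rank is constant nearby. We can therefore write the fiber through $(I,u)$ as an analytic graph over $\theta\in\mathfrak s$:

$$G(\theta,u)\cdot K(v(\theta,u))=K(u),\qquad G=I+\theta+O(|\theta|^2+|\theta||u|),\qquad v(0,u)=u. \tag{1}$$

The fiber through $(I,0)$ is locally the stabilizer times $\{0\}$, because the two have the same dimension. Hence $v(\theta,0)=0$, and

$$v(\theta,u)=u-\rho(\theta)u+O\big(|\theta||u|(|\theta|+|u|)\big) \tag{2}$$

with $\rho(\theta)u$ bilinear. The bilinear terms of (1) give

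$$\theta K'u\equiv K'\rho(\theta)u\quad\text{modulo tensors of the form }\eta K(0). \tag{3}$$

By (U2), this relation determines $\rho$.

Put $\pi(A,u)=A\cdot K(u)$ and $E(A,u)=\frac12\|T-\pi(A,u)\|^2$. Call $A$ **regular** if it satisfies two conditions.

- **(R1)** For each $i$, the linear map obtained from $\pi(A,0)$ by varying only block $i$ is injective.
- **(R2)** The map $\theta\mapsto(A\theta,0)$ is an isomorphism from $\mathfrak s$ onto $\ker d\pi(A,0)$.

Since $A\mathfrak s\times\{0\}$ always lies in this kernel, regularity is a Zariski open condition.

A **valley point** for $T$ is a regular critical point $A^\circ$ of $E(\cdot,0)$ whose Hessian $H$ is positive semidefinite with kernel exactly $A^\circ\mathfrak s$. Invariance under the stabilizer puts $A^\circ\mathfrak s$ in the kernel at every critical point.

### 2.2 The Drift and the Running Time

Fix a valley point and define

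$$E^\circ=E(A^\circ,0),\quad R=T-\pi(A^\circ,0),\quad \ell(u)=\langle R,A^\circ\cdot K'u\rangle,\quad Y_i(\theta)=A^\circ\cdot\theta_iK(0).$$

Criticality says that $R$ is orthogonal to the range of $d_A\pi(A^\circ,0)$. For $\theta\in\mathfrak s$ we have $\sum_iY_i(\theta)=0$.

The block triangular part of $H$ gives a bilinear form on $\mathfrak s$,

$$B(\xi,\theta)=\sum_{j\le i}\langle Y_j(\xi),Y_i(\theta)\rangle-\sum_{j<i}\langle R,A^\circ\cdot\xi_j\theta_iK(0)\rangle. \tag{4}$$

Because $H(A^\circ\theta,A^\circ\theta)=0$, we have $B(\theta,\theta)=\frac12\sum_i\|Y_i(\theta)\|^2$. By regularity this is positive for $\theta\neq0$. We may therefore define $\xi(u)\in\mathfrak s$ and the **drift** $Q$ by

$$B(\xi(u),\theta)=\ell(\rho(\theta)u)\quad\text{for all }\theta\in\mathfrak s,\qquad Q(u)=\rho(\xi(u))u. \tag{5}$$

The drift is homogeneous of degree two. Up to a change of time, $\dot u=Q(u)$ thus induces a **direction flow** on the unit sphere. We call the valley point a **saddle with exponent $\gamma>0$** if the following hold.

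- **(S1)** $\xi(u)\ne0$ for $u\ne0$.
- **(S2)** There is a nonzero $u_*\in U$ with $Q(u_*)=-u_*$. The map induced by $dQ(u_*)+I$ on $\mathbb F^m/\mathbb Ru_*$ has the simple eigenvalue $\gamma$, and any other eigenvalues have negative real part.
- **(S3)** Both branches of the unstable manifold of $u_*/|u_*|$ for the direction flow meet $\{\ell>0\}$.

Condition (S2) makes $u_*/|u_*|$ a hyperbolic equilibrium with one unstable direction, so (S3) is meaningful.

**Theorem 2.1.** *Suppose $T$ has a saddle with exponent $\gamma$ for some unfolding, and ALS is run from a random start. There are $\epsilon_0,c,C>0$ such that, for each integer $t\ge1$, with probability at least $ct^{-\gamma}$,*

$$f_t>f_\infty+\epsilon_0\qquad\text{and}\qquad f_{k-1}-f_k\le Ck^{-2}\quad\text{for }1\le k\le t. \tag{6}$$

*In particular, $\mathbb P(\tau_\epsilon>t)\ge ct^{-\gamma}$ for $0<\epsilon\le\epsilon_0$.*

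*Proof.* The argument uses three lemmas, proved below. Choose a complement $\mathcal P_0$ of $A^\circ\mathfrak s$ in $\mathcal P$, and let $\mathcal M=(A^\circ+\mathcal P_0)\times\mathbb F^m$, with origin $(A^\circ,0)$.

Lemma 2.2 represents a pass by a map $\Psi$ near the origin of $\mathcal M$. Take $\epsilon_0$ and the neighborhood $\mathcal N$ from Lemma 2.3. Shrink $\mathcal N$ so that on it $E>E^\circ-\epsilon_0$, the block maps are injective, and $\pi|_{\mathcal M}$ is an immersion. Regularity allows the last two requirements.

Lemma 2.4 gives sets $\Omega_t$ of volume $\asymp t^{-\gamma}$ inside a compact set $\Omega\subset\mathcal N\cap\{u\in U\}$. An orbit from $\Omega_t$ remains in $\mathcal N$ for $t$ passes, so $f_t>E^\circ-\epsilon_0$. It later reaches a point of $\mathcal N$ with $E<E^\circ$, so $f_\infty\le E^\circ-2\epsilon_0$. The second part of (6) follows from (8) and the bound on $|w_k|$ in Lemma 2.4.

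It remains to turn volume into probability. Let $\Theta$ range over tuples of diagonal matrices with $\Theta_1\cdots\Theta_d=I$, and consider the locally defined map

$$((A,u),\Theta)\mapsto AG_u\Theta\in\mathcal P,\qquad (A,u)\in\mathcal N,\ u\in U.$$

The pair $(AG_u\Theta,\Delta)$ is equivalent to $(A,K(u))$. Since $\pi|_{\mathcal M}$ is an immersion, a null vector of this map can vary only $\Theta$. Injectivity of the block maps implies that no column of $AG_u$ vanishes, so that vector is zero. The dimensions agree, and the map is a local diffeomorphism.

Cover $\Omega\times\{I\}$ by finitely many relatively compact charts. For each measurable $S\subset\Omega$, the starts equivalent to points of $S$ then contain a set of probability at least a fixed multiple of the volume of $S$. Take $S=\Omega_t$. ∎

### 2.3 Reduction to a Normal Form

The hypotheses of Theorem 2.1 remain in force for the rest of Section 2.

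**Lemma 2.2.** *There are linear coordinates $w=(u,z)$ on $\mathcal M$ and an analytic map $\Psi(u,z)=(u',z')$ near $0$ such that $\Psi(w)$ is equivalent to the result of one pass from $w$. Moreover,*

$$u'=u+Q(u)+O(|u||z|+|u|^3),\qquad z'=Mz+O(|w|^2), \tag{7}$$

*where $\|M\|<1$ in a suitable norm, and*

$$E(w)=E^\circ-\ell(u)+O(|w|^2),\qquad E(w)-E(\Psi(w))\asymp|w|^2. \tag{8}$$

*Proof.* By (R1), a pass with core $K(u)$ sends $A^\circ+x$ to a point $A^+$ that depends analytically on $(x,u)$. It fixes $A^\circ$ when $u=0$. By the implicit function theorem there is a unique small $\theta\in\mathfrak s$, analytic in $(x,u)$, with $A^+G(\theta,u)\in A^\circ+\mathcal P_0$. Define

$$\Psi=\big(A^+G(\theta,u),\,v(\theta,u)\big).$$

Equivalence follows from (1). By (2), $u'=u+O(|u|(|x|+|u|))$.

Let $\delta=\delta_1+\dots+\delta_d$ be the linear part of $A^+-A^\circ-x$, split into blocks. Linearizing the optimality condition of micro-step $i$ gives

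$$H(x+\delta_1+\dots+\delta_i,\eta_i)+\partial_u\partial_AE\,(u,\eta_i)=0 \tag{9}$$

for every $\eta_i$ in block $i$. The linear part of the new $x$ is the projection of $x+\delta$ onto $\mathcal P_0$ along $A^\circ\mathfrak s$. Write it as $Mx+M_0u$.

When $u=0$, equations (9) describe exact block minimization of $H(x,x)$. As in [17] and [14, Theorem 2.1], a pass strictly reduces this form unless $Hx=0$. The form is positive definite on $\mathcal P_0$ and is unchanged by the projection. Hence $\|M\|<1$ in the associated norm. Setting $z=x-(I-M)^{-1}M_0u$ gives the second part of (7).

If $z=0$, the linearized map fixes $x$, so $\delta=A^\circ\xi$ for some $\xi\in\mathfrak s$. Sum (9) over $i$ with $\eta=A^\circ\vartheta$, where $\vartheta\in\mathfrak s$. We have $H(x,\eta)=0$. Since $d_A\pi\,\eta=0$, relation (3) gives

$$\partial_u\partial_AE\,(u,\eta)=-\langle R,A^\circ\cdot\vartheta K'u\rangle=-\ell(\rho(\vartheta)u).$$

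The sum is therefore (5), and $\xi=\xi(u)$. In general, then, $\theta=-\xi(u)+O(|z|+|u|^2)$. Substitution in (2) gives the first part of (7).

The first part of (8) is Taylor's formula. Each micro-step reduces $E$ by half the squared change in the represented tensor. By (R1), a pass thus reduces $E$ by an amount $\asymp|A^+-A^\circ-x|^2$. It suffices to show that $w\mapsto\delta$ is injective. If $\delta=0$, then $Mz=z$, so $z=0$. Then $\xi(u)=0$, and (S1) gives $u=0$. ∎

**Lemma 2.3.** *There are $\epsilon_0>0$ and a neighborhood $\mathcal N$ of $0$ such that ALS started at any $w\in\mathcal N$ with $E(w)<E^\circ$ has $f_\infty\le E^\circ-2\epsilon_0$.*

*Proof.* For small $a>0$, (7) shows that an orbit can leave $\{|u|\le a,\ |z|\le a\}$ only by reaching $|u|>a$. Let $\mathcal N=\{|u|<a/2,\ |z|<a\}$.

If the orbit never left the larger set, (8) would give $\sum_k|w_k|^2<\infty$. Then $E(w_k)\to E^\circ$, which is impossible for a decreasing sequence starting below $E^\circ$. So $u$ moves by at least $a/2$. By (7) and (8), each step satisfies

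$$|u'-u|\le C\,\big(E(w)-E(\Psi(w))\big).$$

The error therefore falls by at least $a/(2C)$, and later passes cannot increase it. ∎

### 2.4 Passage by the Saddle

We now blow up the origin along $u_*$. This is a standard device for maps tangent to the identity (see e.g. [8]). We need two-sided estimates with no loss in the exponent, because $\gamma=1$ is exactly the borderline for an infinite mean.

**Lemma 2.4.** *Every neighborhood $\mathcal N$ of $0$ contains a compact set $\Omega\subset\{u\in U\}$ with measurable subsets $\Omega_t$, $t\geq1$, of volume $\asymp t^{-\gamma}$ that have the following property. An orbit from $\Omega_t$ satisfies $|w_k|\asymp1/(k+1)$ for $0\le k\le t$. It stays in $\mathcal N$ until, at some time after $t$, it reaches a point with $E<E^\circ$.*

*Proof.* **Coordinates.** Choose a real complement of $\mathbb Ru_*$ and write

$$u=s(u_*+y),\qquad z=s^2\zeta,$$

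with $s>0$ and $y$ in that complement. Decompose

$$Q(u_*+y)=-\chi(y)(u_*+y)+\Phi(y),$$

with $\Phi(y)$ in the complement. Then $\chi(0)=1$, $\Phi(0)=0$, and $d\Phi(0)$ is the map in (S2). Equations (7) become

$$\log s'=\log s-s\chi(y)+s^2h_1,\qquad y'=y+s\Phi(y)+s^2h_2,\qquad \zeta'=M\zeta+q(y)+sh_3. \tag{10}$$

Here $q$ is a polynomial, and the $h_i$ are analytic in $(s,y,\zeta)$, including at $s=0$.

Split $y=(y_1,y_2)$ into its unstable coordinate $y_1\in\mathbb R$ and its stable part, which may be absent. Choose an inner product with $\langle d\Phi(0)y_2,y_2\rangle\le-2\beta|y_2|^2$ for some $\beta>0$. Consider the box

$$\mathcal B=\{0<s\le\bar s,\ |y_1|\le\bar y,\ |y_2|\le\bar y,\ |\zeta|\le\bar\zeta\}.$$

First fix $\bar\zeta$ with $(1-\|M\|)\bar\zeta>1+\sup_{|y|\le1}|q(y)|$. We then take $\bar y$ small, and finally $\bar s\le\bar y^2$ small.

**Orbits in the box.** On $\mathcal B$, (10) gives $1/s'-1/s\in[\frac12,2]$, $|\zeta'|\le\bar\zeta$, and

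$$y_1'=(1+\gamma s)y_1+O(s|y|^2+s^2),\qquad |y_2'|\le(1-\beta s)|y_2|+O(s|y|^2+s^2). \tag{11}$$

Thus an orbit can leave only through $|y_1|>\bar y$. Points with $y_1=\pm\bar y$ leave at once, on the corresponding side.

Put $\omega=s|y|+s^2$. By (11), the bounded quantity $|y_1|-|y_2|$ increases in each step by at least $c_1s|y|-C_1s^2$, with $c_1>0$. Also $\sum_ks_k^2$ is uniformly bounded. Consequently

$$\sum_k\omega_k=O(1) \tag{12}$$

along any orbit segment in $\mathcal B$, independently of its length.

Let $\Omega=\mathcal B\cap\{s\ge\bar s/2\}$. This compact set lies in $\{u\in U\}$ when $\bar y$ is small. While an orbit from $\Omega$ stays in $\mathcal B$, we have $|w_k|\asymp s_k\asymp1/(k+1)$. Since $\log s'=\log s-s+O(\omega)$, (12) gives

$$\sum_{k<t}s_k=\log t+O(1). \tag{13}$$

**Expansion.** Let $X=(\dot\sigma,\dot y_1,\dot y_2,\dot\zeta)$ be a tangent vector, where $\sigma=\log s$. Differentiating (10) gives

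$$\begin{aligned}
|\dot\sigma'|&\le(1-s)|\dot\sigma|+C_2s|\dot y|+O(\omega|X|), &\qquad \dot y_1'&=(1+\gamma s)\dot y_1+O(\omega|X|),\\
|\dot\zeta'|&\le\|M\||\dot\zeta|+C_2|\dot y|+O(s|X|), & |\dot y_2'|&\le|\dot y_2|+O(\omega|X|).
\end{aligned}$$

Fix $\Lambda>2C_2/(1-\|M\|)$ and consider the cone

$$|\dot y_2|\le\dot y_1,\qquad |\dot\sigma|\le\Lambda\dot y_1,\qquad|\dot\zeta|\le\Lambda\dot y_1.$$

In this cone $|X|=O(\dot y_1)$, and on $\mathcal B$ we have $\omega=O(s\bar y)$. For small $\bar y$ it follows that $\dot y_1'\ge(1+\gamma s/2)\dot y_1$. Each of $|\dot y_2'|$, $|\dot\sigma'|/\Lambda$ and $|\dot\zeta'|/\Lambda$ is at most $(1+O(\omega))\dot y_1$. Hence the cone is invariant.

The cone contains the $y_1$ direction. By (12) and (13), along orbits from $\Omega$ that remain in the box,

$$\frac{\partial y_1^{(t)}}{\partial y_1^{(0)}}=\prod_{k<t}\big(1+\gamma s_k+O(\omega_k)\big)\asymp t^\gamma. \tag{14}$$

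Fix all initial coordinates in $\Omega$ except $y_1$. Let $I_t$ be the set of initial values of $y_1$ for which $w_0,\dots,w_t\in\mathcal B$. We claim that $I_t$ is a closed interval, mapped increasingly onto $[-\bar y,\bar y]$ by $y_1^{(t)}$.

This is clear for $t=0$. If it holds for $t$, then $y_1^{(t+1)}$ is increasing on $I_t$ by cone invariance. Its values at the two endpoints lie beyond $-\bar y$ and $\bar y$, so the claim holds for $t+1$.

By (14), $|I_t|\asymp t^{-\gamma}$, and $\bigcap_tI_t$ is a single point. Let $\Omega_t$ consist of the points of $\Omega$ that stay in $\mathcal B$ through time $t$ but eventually leave. Fubini's theorem shows that its volume is $\asymp t^{-\gamma}$.

**Escape.** The first point outside the box satisfies

$$\bar y\le|y_1|\le2\bar y,\qquad |y_2|\le\bar y, \tag{15}$$

as well as $s\le\bar s$ and $|\zeta|\le\bar\zeta$. For small $\bar y$, the directions (15) are close to the saddle and off its local stable manifold, which is tangent to $y_1=0$. By the Hartman–Grobman theorem and continuity of the flow, they follow one of the unstable branches closely enough to enter the open set $\{\ell>0\}$ of (S3).

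The set (15) is compact. Hence the solutions of $\dot{\tilde u}=Q(\tilde u)$ starting at these points $u_*+y$ reach $\ell(\tilde u)\ge2c_3>0$ within a uniformly bounded time, and stay uniformly bounded until then.

Freeze $s$ at its exit value and put $\tilde u=u/s$. As long as $\tilde u$ is bounded, (7) preserves a bound $z=O(s^2)$ and gives

$$\tilde u'=\tilde u+sQ(\tilde u)+O(s^2).$$

This is Euler's method with step $s$ and local error $O(s^2)$. By Gronwall's inequality it follows the solution within $O(s)$ on bounded time intervals. For small $\bar s$ the orbit therefore reaches $\ell(u)\ge c_3s$, with $|w|=O(s)$ throughout. It stays in $\mathcal N$, and (8) gives $E\le E^\circ-c_3s+O(s^2)<E^\circ$. ∎

## 3 Complex Tensors

### 3.1 Almost Every Target

For $S\subset\{1,\dots,d\}$, let $e_S$ have $e_1$ in the modes of $S$ and $e_0$ in the others. We use the family

$$K(u)=\sum_{|S|\text{ odd}}u^{(|S|-1)/2}e_S+\sum_{l=2}^{r-1}e_l^{\otimes d},\qquad u\in\mathbb C. \tag{16}$$

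For $u\ne0$ the first sum equals

$$\frac{(e_0+\sqrt u\,e_1)^{\otimes d}-(e_0-\sqrt u\,e_1)^{\otimes d}}{2\sqrt u}.$$

This is the classical two-term degeneracy (compare [15, 4]), and (U1) holds with $U=\mathbb C\setminus\{0\}$.

Lemma 3.2 verifies (U2) and shows that $\mathfrak s$ consists of the tuples

$$\theta_ie_0=\alpha_ie_0,\qquad\theta_ie_1=(\alpha_i+\lambda)e_1+\beta_ie_0,\qquad\theta_ie_l=t_{il}e_l\quad(l\ge2), \tag{17}$$

where $\sum_i\alpha_i=-\lambda$ and $\sum_i\beta_i=\sum_it_{il}=0$. Applying such a $\theta$ to $K'=\sum_{|S|=3}e_S$ gives

$$2\lambda K'-\sum_{j<k}(\beta_j+\beta_k)e_{\{j,k\}}.$$

The last sum is $\eta K(0)$, where $\eta_j$ sends $e_0$ to $\beta_je_1$ and kills the other basis vectors. By (3), $\rho(\theta)$ is multiplication by $2\lambda$.

**Theorem 3.1.** *Let $\mathbb F=\mathbb C$, $d\ge3$, and*

$$2\le r\le\max\{\min_in_i,\ D/N-2N\}. \tag{18}$$

*For Lebesgue almost every $T$, the conclusions of Theorem 2.1 hold with $\gamma=1$. In particular, ALS from a random start has $\mathbb E\,\tau_\epsilon=\infty$ for all sufficiently small $\epsilon>0$.*

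*Proof.* By Lemma 3.4, almost every $T$ has a valley point for (16) with $\ell\ne0$. We show that every such point is a saddle with exponent 1.

For $\xi,\theta\in\mathfrak s$, (17) shows that $\xi_j\theta_iK(0)$ is a combination of the $e_S$ with $|S|\le1$ and the $e_l^{\otimes d}$ with $l\ge2$. Each of these has the form $\eta K(0)$, so its image under $A^\circ$ is orthogonal to $R$. The second sum in (4) therefore vanishes. It follows that $B(a\xi,\theta)=B(\xi,\bar a\theta)$ for $a\in\mathbb C$, and so

$$B(\bar u\,\xi(1),\theta)=B(\xi(1),u\theta)=\ell(\rho(\theta)u).$$

Hence $\xi(u)=\bar u\,\xi(1)$, and

$$Q(u)=\kappa|u|^2,\qquad\kappa=\rho(\xi(1)). \tag{19}$$

Since $\ell\ne0$ and $\lambda$ is arbitrary in (17), we have $\xi(1)\ne0$. This proves (S1). It also gives $\ell(\kappa)=B(\xi(1),\xi(1))>0$.

Take $u_*=-\kappa/|\kappa|^2$, so that $Q(u_*)=-u_*$. The range of $dQ(u_*)$ lies in $\mathbb Ru_*$. Thus $dQ(u_*)+I$ induces the identity on the real line $\mathbb C/\mathbb Ru_*$, which is (S2) with $\gamma=1$.

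The direction flow on the circle has only the equilibria $\pm\kappa/|\kappa|$. Both unstable branches tend to $\kappa/|\kappa|$, where $\ell>0$. This is (S3). ∎

For a tuple $c=(c_1,\dots,c_d)$ of nonzero vectors, let $\mathcal T(c)$ be the span of the tensors obtained by replacing one factor of $c_1\otimes\cdots\otimes c_d$. It has dimension $N$.

**Lemma 3.2.** *The family (16) satisfies (U2), with $\mathfrak s$ given by (17). Under (18), regular points exist.*

*Proof.* Take the first two columns of every $A_i$ to be $e_0,e_1$. Let $c^l$, $2\le l<r$, be the tuples of remaining columns, all nonzero. The range of $d\pi(A,0)$ is

$$\mathcal W+\sum_{l=2}^{r-1}\mathcal T(c^l), \tag{20}$$

where $\mathcal W$ comes from varying $u$ and the first two columns.

Varying the second columns gives $\mathcal T(e_0,\dots,e_0)$, of dimension $N$. Varying the first columns by $y_i\perp e_0$ gives the component $y_i\otimes e_1+e_1\otimes y_j$ in each pair of modes $i<j$, with $e_0$ elsewhere. If these all vanish, then $y_i=x_ie_1$ with $x_i+x_j=0$ for all $i\neq j$. Since $d\ge3$, all $y_i$ vanish, so these variations add $N-1$ dimensions. Varying $u$ adds $\sum_{|S|=3}e_S$. Hence $\dim\mathcal W=2N$.

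We next make (20) direct. If $r\le\min_in_i$, take $c^l=(e_l,\dots,e_l)$. Then $\mathcal T(c^l)$ is supported on index words with at least $d-1$ letters equal to $l$. The space $\mathcal W$ is supported on words with at most one letter outside $\{0,1\}$. These supports are pairwise disjoint.

If instead $r\le D/N-2N$, take the $c^l$ generic. Lemma 3.3, applied successively with $\mathcal S$ equal to a space $\mathcal T(c)$, shows that their sum is direct. Applied with $\mathcal S=\mathcal W$, it shows that (20) is direct.

In both cases $d\pi(A,0)$ has rank $rN$, so its kernel has dimension $r(d-1)+1$. The tuples (17) form a space of this dimension and annihilate $K(0)$. The map $\theta\mapsto A\theta$ is injective on them. They therefore account for the whole kernel.

The case $n_i=r$, $A=I$ proves (U2), and the general case proves (R2). Finally, if $A\theta$ vanishes in all blocks but one, the constraints in (17) force $\theta=0$. This gives (R1). ∎

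The next lemma is a case of the stationarity argument of Blomenhofer and Casarotti [2, Lemma 3.2], who build on work of Ådlandsvik and Nenashev. We include the short proof.

**Lemma 3.3.** *Let $\mathcal S\subset\mathcal V$ be a subspace of dimension at most $2N$, and let $k\ge1$ satisfy $(k+2N)N\le D$. For generic $c^1,\dots,c^k$, the space $\sum_{l\le k}\mathcal T(c^l)$ meets $\mathcal S$ only in $0$.*

*Proof.* Let $m_j$ be the generic dimension of $\mathcal S\cap\sum_{l\le j}\mathcal T(c^l)$. This sequence is nondecreasing and at most $2N$. If $m_k>0$, then $m_j=m_{j+1}>0$ for some $j$ with $k\le j<k+2N$.

For this $j$, adding a generic tuple does not change the intersection, and neither does then deleting one of the original tuples. Replacing the tuples one at a time shows that two jointly generic lists of $j$ tuples give the same intersection. Fixing the first list, we obtain a nonzero vector that lies in $\sum_{l\le j}\mathcal T(c^l)$ for all generic lists.

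The vectors with this property form a subspace invariant under $\prod_iGL_{n_i}$. That group acts irreducibly on $\mathcal V$, so the subspace is all of $\mathcal V$. A generic sum then contains a basis of $\mathcal V$, which gives $jN\ge D$. This contradicts $j<k+2N$. ∎

**Lemma 3.4.** *Under (18), almost every complex $T$ has a valley point for (16) with $\ell\ne0$.*

*Proof.* We use the following theorem of Qi, Michałek and Lim [16, Theorem 4.2]. If $Z$ is a closed irreducible complex variety in a Hermitian space and $Z'\subset Z$ is a subvariety of smaller dimension, then for almost every $T$ the nearest point of $Z$ is unique and lies outside $Z'$.

Let $Z$ be the Zariski closure of $\pi(\mathcal P\times\{0\})$, which is irreducible. By Lemma 3.2 the regular points form a nonempty Zariski open set. By Chevalley's theorem their image contains the complement of a proper subvariety of $Z$. Thus, for almost every $T$, the function $E(\cdot,0)$ has a regular global minimizer $A^\circ$.

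On the regular set $\pi(\cdot,0)$ has constant rank $rN-1$. We can cover that set by countably many open sets, each mapped submersively onto a submanifold of $\mathcal V$. For almost every $T$, the squared distance to $T$ has only nondegenerate critical points on each of these submanifolds [11, §6]. For such $T$, the minimizer $A^\circ$ is a valley point.

If $\ell=0$, then $R$ is orthogonal to the whole range of $d\pi(A^\circ,0)$, which has dimension $rN$. By (1), for fixed small $\theta$ the local diffeomorphism $(A,u)\mapsto(AG(\theta,u),v(\theta,u))$ preserves $\pi$. Hence both $\pi(A,0)$ and the range of $d\pi(A,0)$ are locally constant along stabilizer orbits.

We may therefore restrict $A^\circ$ to countably many transversals of dimension $rN-1$. At each such point $R$ ranges over a space of dimension $D-rN$. The resulting targets $\pi(A^\circ,0)+R$ lie in countably many smooth images of manifolds of real dimension $2D-2$. They form a null set. ∎

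### 3.2 The Progress Rate and a Well-Conditioned Example

For $r=2$ the constant in (19) has a simple form. Let $W_i$ be the component of $A^\circ\cdot e_{\{i\}}$ orthogonal to the complex line through $A^\circ\cdot e_\emptyset$. The $W_i$ are mutually orthogonal. Put $W=\sum_iW_i$ and $p_i=\|W_i\|^2/\|W\|^2$, and write $\ell(u)=\operatorname{Re}(\bar gu)$.

In (17), the choices $\lambda=1$, $\alpha_i=-p_i$ and suitable $\beta_i$ give $\xi^0\in\mathfrak s$ with $Y_i(\xi^0)=W_i-p_iW$. These tensors are orthogonal to the complex span of $W$ and $A^\circ\cdot e_\emptyset$. Hence

$$B(\xi^0,\theta)=\operatorname{Re}(\lambda)\,\|W\|^2\sum_{j<i}p_ip_j$$

for every $\theta$ of the form (17). Equation (5) now gives

$$\kappa=\frac{4g}{\|W\|^2\sum_{j<i}p_ip_j}. \tag{21}$$

The sum in the denominator is the direction factor found for the symmetric model valley in [14, Theorem 2.3].

Heavy tails also occur without noise and without collinearity in the target.

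**Corollary 3.5.** *Let $\mathbb F=\mathbb C$, $d=3$, $2\le r\le\min_in_i$ and $0<\sigma<1$. Let each $A_i^\circ$ have orthonormal columns, and put $T=A^\circ\cdot K(\sigma)$. Then $T$ has rank $r$, and the conclusions of Theorem 2.1 hold with $\gamma=1$.*

In each mode, two factors of $T$ have cosine $(1-\sigma)/(1+\sigma)$, and all other pairs are orthogonal.

*Proof.* The rank is $r$ by (U1), and $A^\circ$ is regular by the proof of Lemma 3.2. The residual $R=\sigma A^\circ\cdot e_{\{1,2,3\}}$ is orthogonal to the range of $d_A\pi$, and $\ell(u)=\sigma\operatorname{Re}u$.

For a variation $\eta$, let $x_i$ be the coefficient of $A_i^\circ e_1$ in $\eta_ie_0$. Then

$$H(\eta,\eta)=\|d_A\pi\,\eta\|^2-2\sigma\operatorname{Re}\sum_{i<j}x_ix_j,$$

while

$$\|d_A\pi\,\eta\|^2\ge\sum_{i<j}|x_i+x_j|^2=\sum_i|x_i|^2+\Big|\sum_ix_i\Big|^2\ge2\Big|\sum_{i<j}x_ix_j\Big|.$$

Thus $H(\eta,\eta)\ge(1-\sigma)\|d_A\pi\,\eta\|^2$, and $A^\circ$ is a valley point. The proof of Theorem 3.1 applies. ∎

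## 4 Real Tensors

Over $\mathbb R$ the parameter in (16) is one-dimensional, so there is no room to pass around the origin. A collision of three terms provides that room, and its exponent depends on the target.

**Theorem 4.1.** *Let $\mathbb F=\mathbb R$, $d\ge3$, $3\le r\le\min_in_i$ and $\gamma_0>0$. There is a nonempty open set of targets, containing a tensor of rank exactly $r$, for each of which the conclusions of Theorem 2.1 hold with some $\gamma<\gamma_0$.*

*Proof.* Lemma 4.2 constructs an unfolding with $m=4$. Lemma 4.3 gives a rank-$r$ target $T_0$ with a saddle $A^\circ$ of exponent less than $\gamma_0$. We check that this saddle persists.

For $T$ near $T_0$, the implicit function theorem gives a nondegenerate local minimizer $A(T)$ of $E(\cdot,0)$ on $A^\circ+\mathcal P_0$. It is regular, and $\mathcal P=\mathcal P_0\oplus A(T)\mathfrak s$. By invariance under the stabilizer, it is a valley point.

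The forms $B$ and $\ell$, and hence the coefficients of $Q$, depend continuously on $T$. Condition (S1) is open. A hyperbolic equilibrium, its eigenvalues, and compact pieces of its unstable manifold vary continuously with the vector field. The radial component of $Q$ there stays negative. Thus (S2) and (S3) persist with $\gamma<\gamma_0$, and Theorem 2.1 applies. ∎

### 4.1 An Unfolding with Three Terms

Write $\mathbb R^3=\mathbb Re_0\oplus V$, where $V=\operatorname{span}(e_1,e_2)$. The parameter space is

$$\mathcal U=\Big\{u\in V^{\otimes3}:\ u_{abc}=u_{bac},\ \sum_cu_{acc}=0\Big\},$$

which has dimension four. For $u\in\mathcal U$, define a product on $\mathbb R^3$ with unit $e_0$ by

$$e_ae_b=\sum_cu_{abc}e_c+\Big(\sum_{c,c'}u_{acc'}u_{bc'c}\Big)e_0,\qquad a,b\in\{1,2\}.$$

This is a form of the Delone–Faddeev parametrization of cubic algebras [5]. Define

$$\langle K_3(u),x_1\otimes\cdots\otimes x_d\rangle=\langle(\cdots(x_1x_2)\cdots)x_{d-1},\,x_d\rangle,\qquad K(u)=K_3(u)+\sum_{l=3}^{r-1}e_l^{\otimes d}. \tag{22}$$

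A bracketed superscript will mean that a tensor on $V$ is placed in the listed modes, with $e_0$ in the others. Then

$$K_3(0)=e_0^{\otimes d}+\sum_{j<d}I^{[j,d]},\qquad K'u=\sum_{j<k<d}u^{[j,k,d]}. \tag{23}$$

The tensor $K_3(0)$ is one of the tensors of border rank three classified in [3].

The group $GL(V)$ acts on $\mathcal U$ by $g\otimes g\otimes g^{-T}$. This action changes $K_3(u)$ by applying $1\oplus g$ in the first $d-1$ modes and $1\oplus g^{-T}$ in the last. Denote the derivative of the action on $\mathcal U$ by $\rho(L)$. Then $\rho(I)=I$ and $\rho(L^T)=\rho(L)^T$. We use the orthogonal basis of $2\times2$ matrices consisting of $I$ and

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $v_1,v_2,v_3\in V$ have length $\sqrt2$ and mutual angles $2\pi/3$, and put $h=\frac13\sum_lv_l^{\otimes3}$. This is a nonzero element of the plane $\mathcal H\subset\mathcal U$ of fully symmetric traceless tensors. We record two facts.

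- A rotation of $V$ by $\varphi$ rotates $\mathcal H$ by $3\varphi$. Thus $\rho(J)$ acts on $\mathcal H$ as three times a quarter turn.
- If $S\ne0$ is symmetric and traceless, then $\rho(S)$ is invertible and maps $\mathcal H$ into $\mathcal H^\perp$. Its eigenvalues are odd multiples of those of $S$, which gives invertibility. Rotations by multiples of $2\pi/3$ fix $\mathcal H$ pointwise and average $S$ to zero, which gives orthogonality.

It follows that

$$h,\ \rho(J)h\ \text{ is a basis of }\mathcal H,\qquad \rho(S_1)h,\ \rho(S_2)h\ \text{ is a basis of }\mathcal H^\perp. \tag{24}$$

**Lemma 4.2.** *The family (22) is an unfolding, with $U$ the $GL(V)$ orbit of $h$. Every $A$ with injective blocks is regular.*

*Proof.* By (24) the orbit is open. It is a cone containing $-h$, because scalar matrices act by scalar multiplication.

The identities $\sum_lv_l=0$, $\frac13\sum_lv_lv_l^T=I$ and $\sum_{c,c'}h_{acc'}h_{bc'c}=\delta_{ab}$ show that the product for $u=h$ is

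$$xy=\tfrac13\sum_l\langle x,e_0+v_l\rangle\langle y,e_0+v_l\rangle(e_0+v_l).$$

The vectors $e_0+v_l$ are orthogonal and have squared length 3. Hence $K_3(h)=\frac13\sum_l(e_0+v_l)^{\otimes d}$, and the group action gives (U1).

Now suppose $\theta K(0)+K'u=0$. Split $\mathbb R^r$ into $\mathbb R^3$ and the lines $\mathbb Re_l$, $l\ge3$. A part of $\theta_i$ that maps one summand into another contributes to a tensor block that no other term reaches, since $d\ge3$. Every flattening of $K(0)$ has rank $r$, so these parts vanish. The lines contribute $(r-3)(d-1)$ dimensions of rescalings.

On $\mathbb R^3$ write $\theta_ie_0=\alpha_ie_0+q_i$ and $\theta_iv=\langle p_i,v\rangle e_0+L_iv$, with $p_i,q_i,v\in V$. The component with $V$ in modes $j<k<d$ and $d$ reads

$$u_{abc}+(q_j)_a\delta_{bc}+(q_k)_b\delta_{ac}=0.$$

Its two traces give $2q_j+q_k=q_j+2q_k=0$. Thus $u=0$ and $q_j=0$ for all $j<d$. The remaining components give

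$$\sum_i\alpha_i=0,\quad p_d=0,\quad q_d=-\sum_{j<d}p_j,\quad L_j=\alpha_jI+L\ \ (j<d),\quad L_d=\alpha_dI-L^T, \tag{25}$$

where $L$ is arbitrary. These solutions have $3(d-1)+4$ dimensions, which proves (U2).

If the blocks of $A$ are injective, (R1) follows from the ranks of the flattenings of $K(0)$. Given $(\eta,u)\in\ker d\pi(A,0)$, project mode $i$ off the range of $A_i$. By (R1), the result forces $\eta_i=A_i\theta_i$ for some $\theta_i$. Then (U2) gives (R2). ∎

For $\theta$ as in (25), $\theta K'u$ differs from $K'\rho(L)u$ only by terms with $V$ in exactly two modes $j,d$. These have the form $\eta K(0)$. So $\rho(\theta)=\rho(L)$, in agreement with our notation.

### 4.2 Saddles with Small Exponent

**Lemma 4.3.** *There are real tensors of rank $r$ that have saddles for (22) with arbitrarily small exponent.*

*Proof.* **The valley point.** Fix $b>0$, and set $b_1=1$ and $b_j=b$ for $1<j<d$. Let

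$$A_j^\circ=\operatorname{diag}(1,b_j,b_j,1,\dots,1)\quad(j<d),\qquad A_d^\circ=\operatorname{diag}(b,1,\dots,1),$$

padded with zero rows. For $\sigma>0$, the tensor $T_0=A^\circ\cdot K(\sigma h)$ has rank $r$.

Because $e_0$ is the unit, every component of $R$ has $V$ in at least two of the first $d-1$ modes. The component with $V$ in exactly the modes $j,k,d$ is $\sigma b_jb_kh$. The only parts of the range of $d_A\pi$ that can meet these components have the forms $q_a\delta_{bc}$ and $q_b\delta_{ac}$ found above. They are orthogonal to the traceless tensor $h$, so $A^\circ$ is critical.

We have $H(\eta,\eta)=\|d_A\pi\,\eta\|^2+O(\sigma|\eta|^2)$. Thus $A^\circ$ is a valley point when $\sigma$ is small enough, depending on $b$. By (23), $\ell(u)=\langle g,u\rangle$, where $g$ is a positive multiple of $h$.

**The drift.** Elements of $\mathfrak s$ preserve $\mathbb Re_0$ in the first $d-1$ modes. So $\xi_j\theta_iK(0)$ has $V$ in at most one of those modes, and the second sum in (4) vanishes.

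Put $X=be_0^{\otimes d}+\sum_{j<d}b_jI^{[j,d]}$, and define

$$Z_j(L)=b_jL^{[j,d]}\quad(j<d),\qquad Z_d(L)=-\sum_{j<d}Z_j(L).$$

By (25), $Y_i(\theta)$ equals $\alpha_iX+Z_i(L)$ plus terms of two other kinds. Some have $V$ only in mode $d$, and the rest are multiples of $e_l^{\otimes d}$ with $l\ge3$. Both kinds are orthogonal to $X$ and to all values of the $Z_j$.

For $F\in\{J,S_1,S_2\}$, choose $\xi^F\in\mathfrak s$ with $L=F$ and $Y_i(\xi^F)=Z_i(F)$. Choose $\xi^I$ with $L=I$ and with $Y_i(\xi^I)$ the component of $Z_i(I)$ orthogonal to $X$. The required $\alpha_i$ sum to zero because the $Z_i(I)$ do.

In (4), the terms with $i=d$ sum to zero. Using also that traceless matrices are orthogonal to $I$, we obtain

$$B(\xi^I,\theta)=\tfrac\mu2\langle I,L\rangle,\qquad B(\xi^F,\theta)=\tfrac\nu2\langle F,L\rangle,$$

where

$$\mu=B(\xi^I,\xi^I)=\tfrac12\sum_i\operatorname{dist}(Z_i(I),\mathbb RX)^2>0,\qquad\nu=2\sum_{j<d}b_j^2\ge2.$$

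Expanding $L$ in the basis $I,J,S_1,S_2$ solves (5) and gives

$$Q(u)=\frac{\langle g,u\rangle}{\mu}\,u+\frac1\nu\sum_{F\in\{J,S_1,S_2\}}\langle g,\rho(F)u\rangle\,\rho(F)u. \tag{26}$$

**The saddle.** If $\xi(u)=0$, then $u$ is orthogonal to $\rho(L)g$ for all $L$. By (24), $u=0$, so (S1) holds.

Let $u_*=-\mu g/|g|^2\in U$. Since $\langle g,\rho(F)g\rangle=0$ for the three matrices $F$, we have $Q(u_*)=-u_*$. Modulo $\mathbb Ru_*$,

$$(dQ(u_*)+I)y=\frac{\mu}{\nu|g|^2}\Big(\langle\rho(J)g,y\rangle\rho(J)g-\sum_{a=1}^2\langle\rho(S_a)g,y\rangle\rho(S_a)g\Big).$$

By (24), this map is negative definite on $\mathcal H^\perp$. On $\rho(J)g$ it has the eigenvalue

$$\gamma=9\mu/\nu.$$

This proves (S2).

The plane $\mathcal H$ is invariant under (26). In it, the angle $\varphi$ from $g$ to $u$ obeys

$$\dot\varphi=-\frac9\nu|g||u|\sin\varphi.$$

Both unstable branches therefore run from the direction of $-g$ to that of $g$, which proves (S3).

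Finally, let $b\to0$. Then $X\to Z_1(I)$ and $Z_d(I)\to-Z_1(I)$, while $Z_j(I)\to0$ for $1<j<d$. Hence $\mu\to0$, and so $\gamma\to0$. ∎

## 5 Discussion and Implications

### 5.1 Primary Conclusions

- In the range (18), almost every complex target has transient swamps of unbounded duration. The nearest degenerate approximation produces them, even though a best rank-$r$ approximation almost surely exists.
- Their tail is heavy enough to make the expected running time infinite. The exponent 1 in the lower bound does not depend on the order, dimensions or rank.
- For real targets and $3\le r\le\min_in_i$, any prescribed positive moment of the running time is infinite on some open set of targets, for sufficiently small tolerance.
- The valley of [14] occurs in ALS itself. Its floor is an orbit of the extra symmetries of a degenerate core, and its slope is proportional to $u$. Moving along the floor changes $u$, which explains why the drift is quadratic.

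These results have limits. They concern cyclic ALS in exact arithmetic. The constants $c$ and $\epsilon_0$ depend on the target and may be small. The two-sided estimate in Lemma 2.4 describes passage by one saddle, so for the total running time we obtain only lower bounds. We do not treat real rank two or almost every real target.

### 5.2 Algorithmic Implications

Suppose ALS is stopped the first time a pass improves the error by at most $\eta$. Apply (6) with $t=\lceil\sqrt{C/\eta}\,\rceil$. For small $\eta$, with probability at least a constant times $\eta^{\gamma/2}$, the rule stops more than $\epsilon_0$ above the error that the same run would eventually reach. In the setting of Theorem 3.1, dividing this lower bound by ten requires dividing the stopping tolerance by one hundred.

In the same setting, the average of $\tau_\epsilon$ over independent starts tends to infinity almost surely. Mean running times measured with an iteration cap therefore grow without bound as the cap is raised, and quantiles are a better basis for comparing algorithms. A different fixed order of the blocks does not help, since Theorem 3.1 applies to each order.

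Finally, the slow variable $u$ belongs to none of the blocks that ALS updates. For $d=3$ the family (16) is affine in $u$, so minimizing over it is a scalar least squares problem. Whether adding such steps for nearly colliding pairs gives a finite expected running time remains open.
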